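# The Value of Quantization Error Reports in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In FedHQ+, proposed by Shen and Chen, each client attaches its realized quantization error to its update. We ask how much any server can gain from this scalar. We consider smooth strongly convex objectives on a ball and memoryless clients that take one local step in every round. Gradients are bounded, and the quantizers are independent and unbiased, with heterogeneous, almost surely bounded relative errors. For exact local gradients and a fixed condition number, the minimax squared error after $T$ rounds in dimension $d$ scales as $1/T$ without the reports. With the unmodified messages of FedHQ+, it scales as $\min\{1/T,d/T^2\}$. The gain disappears if the errors are bounded only in mean square. For bounded gradient noise and unnormalized reports, we find the rate for every noise level and precision profile. With equal clients and small noise, it passes through four phases: $T^{-1}$, $T^{-2}$, $T^{-1/2}$, and $T^{-1}$ again. The lower bounds hold for arbitrary servers, provided that the dimension and condition number are at least 3, no client has weight above $2/3$, and $T$ is at least the largest relative error bound. The upper bounds match them up to absolute constants, an exponentially decaying transient, and one factor of the condition number in the $T^{-2}$ term.**

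## I. INTRODUCTION

Unbiased quantization is a standard way to reduce uplink traffic in federated learning [2], [3]. Shen and Chen [1] (see also [4]) study clients with different precision levels $q_i$. For $n$ clients with weights $p_i$, they bound the squared error after $T$ rounds by an initialization term plus $C_0/T$, where

$$C_0=\frac{n\sigma^2}{\mu^2}\sum_i p_i^2(1+q_i).$$

Here $\sigma$ bounds the gradients and $\mu$ is the strong convexity constant. They also propose FedHQ+, in which each client reports its instantaneous quantization error and the server adjusts the weights. Its benefit is supported in [1] by experiments. This leaves open how far the guarantee can be improved if the clients stay as they are and the server may do anything with their messages.

Existing theory does not answer this question. Methods such as DIANA [5] converge linearly with exact gradients, but their clients keep state and quantize different vectors. The lower bounds of [6], [7] concern span-restricted algorithms, and those of [8] concern bit budgets. None of them models error reports.

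Errors of order $1/m^2$ from $m$ observations are known in two neighboring settings. One is consistent reconstruction from dithered uniform quantizers [9]. The other is quadrature with optimized weights, either signed [10] or positive [11]. Recovering one fixed vector from unbiased samples and their exact distances to it is a quadrature problem for the linear kernel. The federated problem has three further difficulties. Biases add across clients, a stochastic gradient changes with every report, and FedHQ+ divides the distance by a norm that the server does not know.

In this paper, we determine the minimax error in the model of Section II, up to a factor of the condition number in one term and a transient. The main result is a lower bound for all servers (Theorem 1). Its principal construction is a quantizer that makes a small amount of gradient noise cancel exactly the information in the report. We match the bound with an algorithm, FedTri, that uses unnormalized reports for trilateration (Theorem 2). For exact gradients, a second algorithm, FedTri+, attains the rate $T^{-2}$ from the normalized reports of FedHQ+ (Theorem 3). To our knowledge, these are the first minimax bounds for optimization with reported quantization errors.

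Several of our tools are standard. We split samples as in control functionals [12], and we use the exchangeability argument of Mourtada and Rosasco [13]. The lower bounds use random sparsification as in [6], Assouad's method [14], and a bias–variance duality in the spirit of Donoho [15].

## II. THE FEDTRI ALGORITHM

### A. Preliminaries

As in the convergence theorem of [1], weights $p_i>0$ with $\sum_ip_i=1$ are given, and the objective is $f=\sum_ip_if_i$. A strongly convex function cannot have bounded gradients on all of $\mathbb R^d$, so we work on a ball:

$$\mathcal X=\{x\in\mathbb R^d:\|x\|\le\sigma/(6\mu)\},\qquad x^*=\arg\min_{x\in\mathcal X}f(x).$$

In each of $T$ rounds, the server broadcasts a point $x\in\mathcal X$. Every client $i$ computes a stochastic gradient $G$ of $f_i$ at $x$ and uploads $Y=Q_i(G)$. Client randomness is independent across clients and rounds. The server finally outputs $\hat x$. It knows the constants in the assumptions of Section III, and its computation is unrestricted.

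Full participation with one local step is also the setting analyzed in [1]. We omit the client stepsize. A fixed stepsize can be absorbed into $Q_i$, and the quantizers constructed for Theorem 1 commute with scaling.

### B. Error Reports

Along with $Y$, a client may send the *absolute report* $\rho$ or the *relative report* $r$:

$$\rho=\|Y-G\|^2,\qquad r=\frac{\|Y-G\|^2}{\|G\|^2}\quad(r=0\text{ if }G=0).$$

FedHQ+ sends $r$. (Algorithm 2 of [1] prints an unindexed "max" before this ratio. We read it as the ratio for the current update.)

Fix a client and a point $x$, and let $g=\nabla f_i(x)$. If gradients are exact, each pair $(Y,\rho)$ places $g$ on a sphere, and two spheres give a linear equation for $g$. From $3m$ messages at $x$, form for $t\le m$

$$D_t=Y_t-Y_{m+t},\qquad w_t=\tfrac12\left(\|Y_t\|^2-\|Y_{m+t}\|^2-\rho_t+\rho_{m+t}\right).$$

Let $\bar Y$ be the average of the last $m$ vectors. For $\lambda>0$, the *trilateration estimate* is

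$$\hat g=A^{-1}\Big(\sum_{t\le m}w_tD_t+\lambda\bar Y\Big),\qquad A=\lambda I+\sum_{t\le m}D_tD_t^\top. \tag{1}$$

It relies on the equations in directions that the $D_t$ have explored, and on $\bar Y$ elsewhere.

### C. Algorithm Description

Let $L$ be the smoothness constant, $\kappa=L/\mu$, and $\zeta$ the level of gradient noise. Define

$$s_i=\sigma\sqrt{q_i},\qquad V=\sum_ip_i^2s_i^2,\qquad u_i=(p_i^2s_i)^{2/3},$$

$$W(\tau)=\min_{S\subseteq[n]}\Big\{\frac1\tau\sum_{i\notin S}p_i^2s_i^2+\zeta\sqrt{\frac d\tau}\Big(\sum_{i\in S}u_i\Big)^{3/2}\Big\}. \tag{2}$$

Gradient noise makes (1) biased, so the server applies it only to some clients. For a batch parameter $m$, put $\tau=\kappa m$. If $m\le d$, let $S=\emptyset$. Otherwise, take a minimizer $S^*$ in (2) and let $S=\{i\in S^*:s_i>\zeta\}$. With $U=\sum_{i\in S}u_i$, set

$$\lambda_i=s_i^2+\frac{m\zeta u_i}{p_i^2}\sqrt{\frac{\tau U}{d}},\qquad i\in S. \tag{3}$$

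**Algorithm 1: FedTri**

Start at $x=0$ and let $J=\lfloor\log_4(T/(80\kappa))\rfloor$. For stages $j=0,\dots,J$, set $m=4^j$. Perform the following step $\lfloor T/12\rfloor$ times if $j=0$, and $\lceil4\kappa\rceil$ times otherwise.

1. Broadcast $x$ for $3m$ rounds.
2. For $i\in S$, compute $\hat g_i$ by (1) with $\lambda=\lambda_i$. For $i\notin S$, let $\hat g_i$ be that client's $\bar Y$.
3. Replace $x$ by the projection of $x-\frac1L\sum_ip_i\hat g_i$ onto $\mathcal X$.

Output the last iterate as $\hat x$.

## III. CONVERGENCE ANALYSIS

**Assumption 1** *Each $f_i$ is $L$-smooth, and $f$ is $\mu$-strongly convex, on $\mathbb R^d$.*

**Assumption 2** *For every $y$, $\mathbb E Q_i(y)=y$ and $\|Q_i(y)-y\|^2\le q_i\|y\|^2$ almost surely, where $q_i>0$.*

**Assumption 3** *At every $x\in\mathcal X$, the stochastic gradient of client $i$ satisfies $\mathbb EG=\nabla f_i(x)$. Almost surely, $\|G\|\le\sigma$ and $\|G-\nabla f_i(x)\|\le\zeta$, where $0\le\zeta\le\sigma/2$.*

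Assumptions 1 and 2 are those of [1]. Assumption 3 implies the second-moment condition of [1] on $\mathcal X$, so our lower bounds also hold under that condition. The case $\zeta=0$ is that of exact local gradients.

The rate is

$$\mathcal E_\kappa(T)=\frac{\zeta^2}{T}\sum_ip_i^2+\frac VT\min\Big\{1,\frac{\kappa d}{T}\Big\}+W(T). \tag{4}$$

We write $\mathcal E_1$ for (4) with $\kappa$ replaced by 1. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 1** *Let $d\ge3$, $\kappa\ge3$, $\max_ip_i\le2/3$, and $T\ge\max_iq_i$. Consider any randomized server, which may know the quantizers.*

*(a) Even if every message includes $\rho$ and $\|G\|$, some instance satisfying Assumptions 1–3 has*

$$\mathbb E\|\hat x-x^*\|^2\ge c\,\mathcal E_1(T)/\mu^2.$$

*(b) Suppose that either the messages consist of $Y$ alone, or the error bound in Assumption 2 is required only in expectation. Then some instance with exact gradients has*

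$$\mathbb E\|\hat x-x^*\|^2\ge cV/(\mu^2T).$$

**Theorem 2** *Under Assumptions 1–3, for $T\ge80\kappa$, FedTri with absolute reports uses at most $T$ rounds and satisfies*

$$\mathbb E\|\hat x-x^*\|^2\le\frac{C\,\mathcal E_\kappa(T)+\sigma^2e^{-T/(12\kappa)}}{\mu^2}.$$

**Remark 1** If $\zeta=0$, then $W=0$. For fixed $\kappa$ and large $T$, the minimax error is then of order $dV/(\mu^2T^2)$. Theorem 1(b) shows that this rate needs both the reports and the almost sure error bound. The almost sure and mean-square conditions give the same guarantee in [1, Remark 2], but they have different optimal exponents.

**Remark 2** For $p_i=1/n$ and $s_i=s$, considering $|S|\le n/2$ and $|S|>n/2$ in (2) gives

$$\mathcal E_1(T)\asymp\frac{\zeta^2}{nT}+\frac{s^2}{nT}\min\Big\{1,\ \frac dT+\frac\zeta s\sqrt{ndT}\Big\}.$$

If $0<\zeta\ll s/(d\sqrt n)$, there are four phases.

| Range of $T$ | Order of $\mathcal E_1(T)$ |
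|---|---|
| up to $d$ | $s^2/(nT)$ |
| then up to $(ds^2/(n\zeta^2))^{1/3}$ | $ds^2/(nT^2)$ |
| then up to $s^2/(nd\zeta^2)$ | $\zeta s\sqrt{d/(nT)}$ |
| afterwards | $s^2/(nT)$ |

If $\zeta\ge s/(d\sqrt n)$, or if $T\le d$ as is usual for neural networks, the rate is that of plain averaging.

**Remark 3** We have $(\sum_Su_i)^{3/2}\ge\sum_Sp_i^2s_i$, so $W(T)=V/T$ once $T\ge\max_is_i^2/(d\zeta^2)$. For $\zeta=\sigma/2$ and $T\ge2\max_iq_i$, Theorem 1 therefore gives the lower bound $cC_0/(nT)$. With independent clients and this much noise, the term $C_0/T$ of [1] can be improved by a factor of order $n$ and no more, whatever the server does with the reports.

We prove Theorem 2 here and Theorem 1 in Section V.

**Lemma 1** *Fix a client and drop its index. Let $B=s+\zeta$ and $v=\mathbb E\|Y-g\|^2$. The estimate (1) satisfies $\hat g-g=\beta+\nu$, where $\beta$ is determined by the first $2m$ messages and $\nu$ has mean zero given those messages. Moreover,*

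$$\|\beta\|^2\le\frac{mB^2\zeta^2}{\lambda},\qquad \mathbb E\|\nu\|^2\le\min\Big\{\frac vm,\ \frac{d(\lambda+4B^2)}{2m^2}\Big\}.$$

*Proof:* The numbers $\sqrt{\rho_t}$ and $\|Y_t-g\|$ are at most $B$ and differ by at most $\zeta$. Their squares therefore differ by at most $2B\zeta$. Expanding $\|Y_t-g\|^2$ gives $w_t=\langle D_t,g\rangle+\varepsilon_t$ with $|\varepsilon_t|\le2B\zeta$. The decomposition holds with

$$\beta=A^{-1}\sum_t\varepsilon_tD_t,\qquad \nu=\lambda A^{-1}(\bar Y-g).$$

Since $a/(a^2+\lambda)\le1/(2\sqrt\lambda)$ for $a\ge0$, a singular value decomposition shows that, for all real $\varepsilon_t$,

$$\Big\|A^{-1}\sum_t\varepsilon_tD_t\Big\|^2\le\frac1{4\lambda}\sum_t\varepsilon_t^2. \tag{5}$$

This bounds $\beta$. The bound $v/m$ follows from $\|\lambda A^{-1}\|\le1$.

Let $\Sigma$ be the covariance of $Y$ and $D_0$ an independent copy of $D_1$. Then $\mathbb ED_0D_0^\top=2\Sigma$, so

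$$\mathbb E\|\nu\|^2=\frac{\lambda^2}m\mathbb E\operatorname{tr}(A^{-2}\Sigma)\le\frac\lambda{2m}\mathbb E\,D_0^\top A^{-1}D_0.$$

We now argue as in [13, Lemma 2]. The Sherman–Morrison identity and $\|D_0\|\le2B$ give

$$D_0^\top A^{-1}D_0\le(1+4B^2/\lambda)\,D_0^\top(A+D_0D_0^\top)^{-1}D_0.$$

The $m+1$ numbers $D_t^\top(A+D_0D_0^\top)^{-1}D_t$ are exchangeable and sum to at most $d$. Each thus has mean at most $d/m$. ∎

*Proof of Theorem 2:* Even if a step takes $6m$ rounds, stage 0 takes at most $T/2$ rounds. The later stages take at most $6\cdot5\kappa\cdot\frac43\cdot4^J\le T/2$.

Consider one step, conditionally on the past. For $i\in S$, decompose $\hat g_i-\nabla f_i(x)=\beta_i+\nu_i$ by Lemma 1, noting that $B\le2s_i$. For $i\notin S$, take $\beta_i=0$. Then $\mathbb E\|\nu_i\|^2\le(s_i^2+\zeta^2)/m$. Put $\beta=\sum_ip_i\beta_i$ and $\nu=\sum_ip_i\nu_i$. We claim that

$$\mathbb E\|\beta\|^2+\kappa^{-1}\mathbb E\|\nu\|^2\le9\,\mathcal E_\kappa(\tau),\qquad\tau=\kappa m. \tag{6}$$

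The $\nu_i$ are independent and centered, so (6) is immediate for $m\le d$. Let $m>d$. By (3) and $p_i^4s_i^2=u_i^3$,

$$p_i^2\|\beta_i\|^2\le4\zeta u_i^2\sqrt{d/(\tau U)},\qquad i\in S.$$

The triangle inequality gives $\|\beta\|^2\le4\zeta\sqrt{d/\tau}\,U^{3/2}\le4W(\tau)$. Also,

$$\frac{\mathbb E\|\nu\|^2}{\kappa}\le\frac{2\zeta^2}\tau\sum_ip_i^2+\frac{17dV}{2m\tau}+\frac1\tau\sum_{i\notin S^*}p_i^2s_i^2+\frac\zeta2\sqrt{\frac d\tau}\,U^{3/2}.$$

The last two terms sum to at most $W(\tau)$, which proves (6).

The map $x\mapsto x-\nabla f(x)/L$ is $(1-1/\kappa)$-Lipschitz. Projection is nonexpansive, and $x^*$ is a fixed point of the exact projected step. Since $\mathbb E[\nu\mid\beta]=0$, the next iterate satisfies

$$\begin{aligned}\mathbb E\|x^+-x^*\|^2&\le\mathbb E\Big(\big(1-\tfrac1\kappa\big)\|x-x^*\|+\frac{\|\beta\|}L\Big)^2+\frac{\mathbb E\|\nu\|^2}{L^2}\\&\le\big(1-\tfrac1\kappa\big)\|x-x^*\|^2+\frac{F_j}\kappa,\end{aligned}$$

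where $F_j=9\mathcal E_\kappa(\kappa4^j)/\mu^2$. The second line uses convexity of the square and (6).

Stage 0 therefore ends with error at most $F_0+\sigma^2e^{-T/(12\kappa)}/\mu^2$. Each later stage multiplies the error by at most $e^{-4}<1/32$ and adds at most $F_j$. Because $\tau^2\mathcal E_\kappa(\tau)$ is nondecreasing, $F_j\le16^{J-j}F_J$. The $F_j$ thus contribute at most $2F_J$ in total. Finally, $T/320\le\kappa4^J\le T$ gives $F_J\le C\mathcal E_\kappa(T)/\mu^2$. ∎

**Remark 4** The reports need not be exact. If $\sqrt\rho$ is rounded down by at most $\zeta'$, the same proofs apply with $\zeta+\zeta'$ in place of $\zeta$.

## IV. THE FEDTRI+ ALGORITHM

Now let $\zeta=0$, and suppose that the server receives only $(Y,r)$, as in FedHQ+. Converting $r$ to $\rho$ requires $\|g\|^2$. The estimate of this number should be unbiased, because biases would not average out across clients. We obtain it recursively from two smaller runs.

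**Algorithm 2: FedTri+**

For one client at a fixed point, define $\hat g^{(m)}$ for $m=1,4,16,\dots$. Let $\hat g^{(1)}$ be a single vector $Y$. For $m\ge4$:

1. Compute two independent copies $g',g''$ of $\hat g^{(m/4)}$, and collect $3m$ new messages.
2. Put $R=\sum_{t\le2m}r_t$ and $\hat N=R^{-1}\sum_{t\le2m}\langle Y_t-g',Y_t-g''\rangle$, with $\hat N=0$ if $R=0$.
3. Let $\hat g^{(m)}$ be (1) with $\lambda=160s^2$ and with $r_t\hat N$ in place of $\rho_t$.

Run Algorithm 1 with this estimate for every client.

By induction, $\hat g^{(m)}$ uses at most $6m$ messages, so the round count in the proof of Theorem 2 still applies.

**Theorem 3** *Under Assumptions 1–3 with $\zeta=0$, for $T\ge80\kappa$, FedTri+ uses only the messages of FedHQ+ and satisfies*

$$\mathbb E\|\hat x-x^*\|^2\le\frac{C\sigma^2\sum_ip_i^2q_i}{\mu^2T}\min\Big\{1,\frac{\kappa d}T\Big\}+\frac{\sigma^2}{\mu^2}e^{-T/(12\kappa)}.$$

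*Proof:* Let $z_t=Y_t-g$ and $v=\mathbb E\|z_t\|^2\le s^2$. We show by induction that

$$\mathbb E\hat g^{(m)}=g,\qquad\mathbb E\|\hat g^{(m)}-g\|^2\le2\psi(m),\qquad\psi(m)=\min\Big\{\frac vm,\frac{82ds^2}{m^2}\Big\}. \tag{7}$$

This gives (6) with $\beta=0$ and with 164 in place of 9. The rest of the proof of Theorem 2 is then unchanged.

The claim is clear if $m=1$ or $v=0$. Otherwise, with $\nu$ as in Lemma 1,

$$\hat g^{(m)}-g=\nu+(\hat N-\|g\|^2)\phi,\qquad\phi=-\tfrac12A^{-1}\sum_{t\le m}(r_t-r_{m+t})D_t,$$

and $\mathbb E\|\nu\|^2\le\psi(m)$. Put $Z=\sum_{t\le2m}z_t$ and $X=\sum_{t\le2m}\|z_t\|^2=R\|g\|^2$. If $R=0$, then $\phi=0$. If $R>0$, then (5) and $0\le r_t\le q$ give

$$\|\phi\|^2\le\frac{\sum_{t\le2m}r_t^2}{16\lambda}\le\frac{R^2}{16\lambda}\min\Big\{1,\frac qR\Big\}\le\frac{R^2s^2}{8\lambda(s^2+X)}.$$

Write $\xi'=g'-g$, $\xi''=g''-g$, and $M=\mathbb E\|\xi'\|^2$. For $R>0$,

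$$R(\hat N-\|g\|^2)=-\langle Z,\xi'\rangle-\langle Z,\xi''\rangle+2m\langle\xi',\xi''\rangle.$$

Given the $3m$ new messages, these three terms are centered and uncorrelated, while $\nu$ and $\phi$ are fixed. Hence $\hat g^{(m)}$ is unbiased, and

$$\mathbb E\|\hat g^{(m)}-g\|^2\le\psi(m)+\frac{s^2}{8\lambda}\,\mathbb E\,\frac{2M\|Z\|^2+4m^2M^2}{s^2+X}. \tag{8}$$

To bound the denominator, take two further independent copies $z_{-1},z_0$. Let $X^+=X+\|z_{-1}\|^2+\|z_0\|^2$, so that $X^+\le2(s^2+X)$. With the convention $0/0=0$, exchangeability gives

$$v^2\,\mathbb E(s^2+X)^{-2}\le4\,\mathbb E\frac{\|z_{-1}\|^2\|z_0\|^2}{(X^+)^2}\le\frac4{(2m+2)(2m+1)}\le\frac1{m^2}.$$

Thus $\mathbb E(s^2+X)^{-2}\le\max\{mv,s^2\}^{-2}$. Expanding the fourth moment gives

$$\mathbb E\|Z\|^4\le2mvs^2+12m^2v^2\le14\max\{mv,s^2\}^2.$$

By Cauchy–Schwarz, the expectation on the right of (8) is at most $8M+4mM^2/v$.

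The induction hypothesis gives $M\le8v/m$ and $M\le32\psi(m)$. The last term of (8) is therefore at most $5s^2M/\lambda\le\psi(m)$. This proves (7). ∎

## V. LOWER BOUND CONSTRUCTIONS

We prove Theorem 1 with one family of instances for each term of (4). This suffices, since the largest term is at least a third of the sum.

### A. Reduction to Estimation

Because $\max_ip_i\le2/3$, the clients can be split into two groups, each with total weight in $[1/3,2/3]$. For a group $H$, let $V_H$ and $W_H$ be $V$ and $W(T)$ computed from its clients alone. We have $W(T)\le\sqrt2(W_H+W_{H^c})$, and the other two terms of (4) are additive. For each term, we can therefore choose a group $H$ that carries at least a third of it. Let $P$ be its total weight.

Put $k=d-2\ge d/3$ and $o=(\sigma/4)e_d$. Identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$. For unknown $\delta_i\in\mathbb R^k$ with $\|\delta_i\|\le\sigma/4$, define

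$$f_i(x)=\langle o+\delta_i,x\rangle\quad(i\in H),\qquad f_i(x)=\frac{\frac\mu2\|x\|^2-P\langle o,x\rangle}{1-P}\quad(i\notin H).$$

Clients outside $H$ use exact gradients and the identity quantizer. Their functions are $3\mu$-smooth, and their gradients have norm at most $\sigma$ on $\mathcal X$. The objective is $\mu$-strongly convex, with

$$x^*=-\frac1\mu\sum_{i\in H}p_i\delta_i\in\mathcal X.$$

For $i\in H$, the gradient noise will be orthogonal to $o$ and independent of $x$. Hence $\sigma/4\le\|G\|\le\sigma$, and Assumption 2 follows from

$$\mathbb E[Y\mid G]=G,\qquad\|Y-G\|\le s_i/4. \tag{9}$$

We define $Q_i$ on the finitely many gradients that occur in a family. These lie on distinct lines through the origin. We extend $Q_i$ homogeneously along those lines and by the identity elsewhere. All instances of a family share the same quantizers, so knowing them does not help the server.

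The output is now a randomized function of $T$ independent messages from each client in $H$, whose laws do not depend on the queries. It suffices to bound its average error under a prior on the $\delta_i$.

We use Assouad's argument in the following form. Suppose $\delta_i=\Delta_i\theta$ for a common uniform $\theta\in\{\pm1\}^\ell$, where $\ell\le k$. Suppose also that flipping any one sign changes the joint law of the messages by KL divergence at most $1/2$. Then

$$\mu^2\,\mathbb E\|\hat x-x^*\|^2\ge\frac\ell2\Big(\sum_{i\in H}p_i\Delta_i\Big)^2. \tag{10}$$

Indeed, by Pinsker's inequality the two laws overlap in mass at least $1/2$. On the overlap, the average squared distance from any estimate to two targets $\pm a$ is at least $a^2$. Summing over coordinates gives (10).

We also use that two random signs with means $\epsilon$ and $-\epsilon$ have divergence $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$ for $0\le\epsilon\le1/2$.

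### B. Exact Gradients

Let $\delta_i=\Delta_i\theta_i$ with independent uniform $\theta_i\in\{\pm1\}^k$, and let $G=o+\delta_i$. The quantizer rounds $k/(2T)$ to an adjacent integer without bias. It then draws a uniform subset $I\subseteq[k]$ of that size and outputs

$$Y=o+2T\Delta_i\sum_{j\in I}\theta_{ij}e_j.$$

Each index lies in $I$ with probability $1/(2T)$, so $Y$ is unbiased. The norm $\|G\|$ is constant, and

$$\rho=\Delta_i^2\big(|I|(2T-1)^2+k-|I|\big)\le7\Delta_i^2\,T\max\{T,k\}.$$

In particular, the report does not depend on the signs.

With probability at least $1/2$, a given sign is never selected in $T$ rounds. Given all messages, the unselected signs remain independent and uniform. The posterior variance of $x^*$ therefore gives

$$\mu^2\,\mathbb E\|\hat x-x^*\|^2\ge\frac k2\sum_{i\in H}p_i^2\Delta_i^2. \tag{11}$$

Choose $\Delta_i^2=s_i^2/(112\,T\max\{T,k\})$. Then (9) holds, and $T\ge q_i$ ensures $\|\delta_i\|\le\sigma/4$. The right side of (11) equals $\frac{V_H}{224T}\min\{1,k/T\}$. This yields the second term of $\mathcal E_1$.

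If the error bound is required only in expectation, choose instead $\Delta_i^2=s_i^2/(32kT)$. Then $\mathbb E\rho=k\Delta_i^2(2T-1)\le s_i^2/16$, and again $\|\delta_i\|\le\sigma/4$. Now (11) gives $V_H/(64T)$, which proves that case of part (b).

### C. Gradient Noise That Masks the Report

We next obtain the term $W(T)$. It vanishes if $\zeta=0$. If $T<k$, it is covered by Section V-B, since $W(T)\le V/T$. So assume $\zeta>0$ and $T\ge k$.

**Parameters.** Let $\delta_i=\Delta_i\theta$ with a common uniform $\theta\in\{\pm1\}^k$ and $\Delta_i>0$. Dropping the client index, define

$$h=\frac s8,\quad a=\min\{\Delta,\zeta\},\quad\eta=\frac{ha}\Delta\le h,\quad y=\frac{\sqrt{kT}\,\Delta}\eta,\quad\epsilon=\frac{2k\Delta}\eta.$$

We will choose the $\Delta_i$ so that

$$\sum_{i\in H}y_i^2\le1/16. \tag{12}$$

This implies $\epsilon\le1/2$ and $a\le\sqrt k\Delta\le h/(4\sqrt T)$. In particular, $a\le h/4$ and $\|\delta_i\|\le\sigma/4$.

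**The instance.** With a fresh uniform sign $\omega$, the stochastic gradient is

$$G=o+\Delta\theta+\omega a\,e_{d-1}.$$

The quantizer reads $\theta$ and $\omega$ from its input and takes each of two branches with probability $1/2$.

1. Draw $j$ uniformly from $[k]$ and then a sign $b$ with mean $\epsilon\theta_j$. Output $Y=o+b\eta e_j-\omega b\theta_jh\,e_{d-1}$.
2. Draw a sign $b$ with mean $\epsilon+2a/h\le1$. Output $Y=o+\omega bh\,e_{d-1}$.

Given $G$, coordinate $j\le k$ of $Y$ has mean $\epsilon\theta_j\eta/(2k)=\Delta\theta_j$. Coordinate $d-1$ has mean

$$-\tfrac12\omega\epsilon h+\tfrac12\omega(\epsilon h+2a)=\omega a.$$

Moreover, $\|Y-G\|\le\sqrt2h+h/4+h/4<s/4$. So (9) holds.

**Information.** The norm $\|G\|$ is constant. In the first branch,

$$\langle Y-o,G-o\rangle=b\theta_j(\eta\Delta-ha)=0.$$

The noise thus cancels the contribution of $\theta_j$ to the report, and $\rho=\eta^2+h^2+k\Delta^2+a^2$ is constant. The sign $-\omega b\theta_j$ is uniform and independent of $(j,b)$. In the second branch, $\rho=k\Delta^2+(bh-a)^2$, and the law of the whole message is free of $\theta$.

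Only the pair $(j,b)$ of the first branch carries information. Flipping $\theta_j$ therefore costs divergence at most $3\epsilon^2/(2k)=6y^2/T$ per message. By (12), the total is less than $1/2$, so (10) applies with $\ell=k$.

**Allocation among clients.** We have $\Delta/\eta=\max\{\Delta/h,\Delta^2/(h\zeta)\}$. Any prescribed $y_i>0$ therefore determines $\Delta_i$ through

$$\sqrt k\,p_i\Delta_i=\min\{\alpha_iy_i,\gamma_i\sqrt{y_i}\},\qquad\alpha_i=\frac{p_ih_i}{\sqrt T},\quad\gamma_i^2=p_i^2h_i\zeta\sqrt{\frac kT}.$$

Define $\Lambda>0$ by

$$\Lambda^2=\min_{S\subseteq H}\Big\{\sum_{i\in H\setminus S}\alpha_i^2+\Big(\sum_{i\in S}\gamma_i^{4/3}\Big)^{3/2}\Big\}.$$

Comparison with (2) shows that $\Lambda^2\ge W_H/64$. Put $\tilde y_i=\min\{\alpha_i/\Lambda,(\gamma_i/\Lambda)^{2/3}\}$, and let $S$ be the set where the second entry attains the minimum. By the definition of $\Lambda$,

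$$\sum_{i\in H\setminus S}\tilde y_i^2+\Big(\sum_{i\in S}\tilde y_i^2\Big)^{3/2}\ge1.$$

This forces $\|\tilde y\|\ge1$. Choose $y=\tilde y/(4\|\tilde y\|)$, which satisfies (12) with equality. Since $y_i\le\tilde y_i$, both $\alpha_iy_i$ and $\gamma_i\sqrt{y_i}$ are at least $\Lambda y_i^2$. Hence $\sqrt k\sum_Hp_i\Delta_i\ge\Lambda/16$, and (10) gives

$$\mu^2\,\mathbb E\|\hat x-x^*\|^2\ge\Lambda^2/512\ge cW(T).$$

**No reports.** For the remaining case of part (b), the range $T<k$ is again covered by Section V-B. For $T\ge k$, take $\eta=h$ and delete coordinate $d-1$ from both $G$ and $Y$, so that the second branch outputs $o$. The gradients are now exact. Under (12), condition (9) still holds, and so does the divergence bound for $Y$ alone. We now have $\sqrt kp_i\Delta_i=\alpha_iy_i$. With $y=\alpha/(4\|\alpha\|)$, the right side of (10) is $\|\alpha\|^2/32=V_H/(2048T)$.

### D. The Sampling Term

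Use identity quantizers and $G=o+(\zeta/2)b\,e_1$. For client $i$, the sign $b$ has mean $\epsilon_i\theta$, where $\theta$ is a common uniform sign and

$$\epsilon_i=p_i\Big(6T\sum_{j\in H}p_j^2\Big)^{-1/2}\le\frac12.$$

Then $\delta_i=(\zeta\epsilon_i/2)\theta e_1$, Assumption 3 holds, and $\rho$ and $\|G\|$ are constant. The total divergence is at most $3T\sum_H\epsilon_i^2=1/2$. With $\ell=1$, the right side of (10) is $\zeta^2\sum_Hp_i^2/(48T)$. This yields the first term of $\mathcal E_1$ and completes the proof of Theorem 1. ∎

## VI. CONCLUSION

We have bounded what any server can gain from the scalar that FedHQ+ adds to each upload. With exact gradients and almost surely bounded quantization errors, it changes the optimal exponent from $T^{-1}$ to $T^{-2}$. Gradient noise confines the gain to a window of horizons described by (4), and a mean-square error bound removes it.

Two gaps remain. The upper and lower bounds differ by a factor $\kappa$ in the $T^{-2}$ term. For noisy gradients, the lower bound covers both kinds of report, but the matching algorithm needs the absolute one.
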